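# Submodular Cost Set Cover with Costs Held by Several Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the submodular cost set cover problem when the cost is a sum of $m\ge2$ nonnegative submodular functions, each known to one party. Computation is free, and only communication is counted. For fixed $m$ and fixed maximum frequency $\eta\ge 2$, we determine the best approximation factor attainable with polynomially many bits. It is $\eta-\min\{1,(\eta-1)/m\}$ if the summands are monotone, and $\eta$ if they need not be. For vertex cover with two parties, these values are $3/2$ and $2$. Any smaller constant factor requires exponentially many bits. The lower bounds use monotone submodular functions in which exponentially many covers can independently be made cheap. Their submodularity follows from an exact junta theorem on the biased cube.

## 1. Introduction

A function $\rho$ on the subsets of an $n$-element set $N$ is *submodular* if $\rho(X\cup Y)+\rho(X\cap Y)\le\rho(X)+\rho(Y)$ for all $X,Y\subseteq N$. Iwata and Nagano [11] minimized a nonnegative submodular function under covering constraints within a factor of $\eta$, the maximum frequency. Koufogiannakis and Young [12] obtained the same factor for monotone functions. Goel, Karande, Tripathi, and Wang [10] showed that for vertex cover, polynomially many value queries cannot beat the factor $2$.

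The hard functions of [10] and [11] hide one random set from the algorithm, and anyone who knows such a function can describe it in a short message. Suppose instead that the cost is borne by several parties, each of which knows its own part completely. Does the factor $\eta$ remain optimal? We consider the following problems.

**Shared Cost Set Cover:**

A set $U$ and subsets $S_i\subseteq U$ for $i\in N$ are public. Each $N_u=\{i\mid u\in S_i\}$ has between $1$ and $\eta$ elements. A *cover* is a subset of $N$ that meets every $N_u$. Party $j\in\{1,\dots,m\}$ knows a nonnegative submodular function $\rho_j$ with $\rho_j(\emptyset)=0$. The parties must find a cover that approximately minimizes $\rho=\rho_1+\dots+\rho_m$.

**Shared Cost Vertex Cover and Edge Cover:**

These are the special cases given by the vertex covers of a public graph, where $\eta=2$, and by its edge covers, where $\eta$ is the maximum degree.

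The answer depends on monotonicity. Fix $m,\eta\ge2$. For monotone summands, we give a deterministic protocol with polynomial communication and approximation factor
$$\alpha(\eta,m)=\eta-\min\Bigl\{1,\ \frac{\eta-1}{m}\Bigr\}.$$
This is $2-1/m$ for vertex cover. The parties solve covering problems exactly for their own costs, so the protocol is not claimed to run in polynomial time. We prove that every smaller constant factor needs $2^{\Omega(n)}$ bits, even with randomization.

For summands that need not be monotone, we prove the same lower bound for every constant factor below $\eta$, already for two parties. This distinction is absent from the value oracle model, where $\rho$ can be replaced by the monotone function $\rho^\circ(X)=\min_{Z\supseteq X}\rho(Z)$, as noted in [11]. That operation does not commute with sums.

The closest earlier result that we know is due to Balcan and Harvey [2, §6.3]. They showed that a data structure of polynomial size cannot represent the minimizers of submodular vertex cover within a factor of $4/3-\varepsilon$. Our construction raises the gap between cheap and expensive covers to $2-\varepsilon$, and to $\eta-\varepsilon$ for general $\eta$ (Corollary 15). Dobzinski and Vondrák [7] used functions with many planted *high* values to prove communication lower bounds for welfare maximization. The multi-agent problems of [10, 17] differ from ours, because there the solution is divided among the agents and each pays only for its portion.

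Section 2 fixes the model and lists the known results that we use. Section 3 gives the protocol. Section 4 constructs the hard functions, and Section 5 derives the lower bounds.

## 2. Submodular Functions and Communication

The parties write on a common blackboard, and the output must appear there. Each $\rho_j$ takes values in $\{0,1,\dots,B\}$, where $B\ge2$. A randomized protocol may use public coins and must succeed with probability at least $2/3$. We write $\mathrm{OPT}$ for the minimum cost of a cover, $\chi_X$ for the characteristic vector of $X$, and $z(X)=\sum_{i\in X}z(i)$.

A value query to $\rho$ costs $O(m\log B)$ bits. Simulating the algorithm of [11] therefore gives the factor $\eta$ with $\mathrm{poly}(m,n,\log B)$ bits, whether or not the summands are monotone.

Given an ordering $i_1,\dots,i_n$ of $N$, the *greedy vector* of $\rho_j$ is defined by
$$z_j(i_l)=\rho_j(\{i_1,\dots,i_l\})-\rho_j(\{i_1,\dots,i_{l-1}\}).$$
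It satisfies $z_j(X)\le\rho_j(X)$ for all $X$, with equality on initial segments [8]. It is nonnegative if $\rho_j$ is monotone.

Every nonempty finite set $P\subseteq\mathbf R^n$ has a *centerpoint* [15]. This is a point $x$ such that each closed halfspace containing $x$ contains at least $|P|/(n+1)$ points of $P$. In particular, $x$ lies in the convex hull of $P$.

The lower bounds are reductions from set disjointness.

**Theorem 1** (see [3]). *Fix $m\ge2$, and let party $j$ hold a subset $C_j$ of a finite set $A$. A randomized protocol needs $\Omega(|A|)$ bits to distinguish the case in which the $C_j$ have a common element from the case in which they are pairwise disjoint.*

## 3. A Protocol for Monotone Costs

In this section all $\rho_j$ are monotone, and $m,\eta\ge2$. Put $h=\eta-1$ and $\bar m=\max\{m,h\}$. Then $\alpha:=\alpha(\eta,m)=\eta-h/\bar m$, and we have $\alpha>1$ and $\alpha\ge h$.

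The rounding algorithm of [11] uses the single threshold $1/\eta$. We use two thresholds and let one party decide on the elements between them.

### 3.1 Rounding with two thresholds

Let $x\in[0,1]^N$ satisfy $x(N_u)\ge1$ for all $u$. For $t\in[1/\eta,1/\alpha]$, put
$$T_t=\{i\mid x(i)\ge t\},\qquad F_t=\{i\mid 1-ht\le x(i)<t\}.$$
If $N_u$ misses $T_t$, then every $i\in N_u$ has $x(i)\ge1-ht$, so $N_u\subseteq F_t$. Hence $T_t\cup(R\cap F_t)$ is a cover whenever $R$ is.

Order $N$ by nonincreasing $x$, and let $z_j$ be the greedy vector of $\rho_j$. Let $Z_j(t)$ minimize $\rho_j$ over the covers $Z$ with $T_t\subseteq Z\subseteq T_t\cup F_t$, and put $d_j(t)=\rho_j(Z_j(t))-\rho_j(T_t)$. With $z=\sum_jz_j$ and $d=\sum_jd_j$, define
$$b_j(t)=z(T_t\cup F_t)-z_j(F_t)+d_j(t),\qquad \ell_t(y)=d(t)+\sum_{i\notin F_t}z(i)y(i).$$

**Lemma 2.** *We have $\rho(Z_j(t))\le b_j(t)$. Moreover, $\rho(R)\ge\ell_t(\chi_R)$ for every cover $R$.*

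*Proof.* Both $T=T_t$ and $T'=T_t\cup F_t$ are initial segments. For $Z_j(t)$, party $j$ pays $z_j(T)+d_j(t)$, and any other party $j'$ pays at most $\rho_{j'}(T')=z_{j'}(T')$. This proves the first assertion. For the second, we have
$$\begin{aligned}
\rho_j(R\cap T)&\ge z_j(R\cap T),\\
\rho_j(R\cap T')-\rho_j(R\cap T)&\ge\rho_j(T\cup(R\cap F_t))-\rho_j(T)\ge d_j(t),\\
\rho_j(R)-\rho_j(R\cap T')&\ge\rho_j(R\cup T')-\rho_j(T')\ge z_j(R\setminus T').
\end{aligned}$$
Add these inequalities and sum over $j$. □

**Lemma 3.** *We have $\min_{j,t}b_j(t)\le\alpha\max_t\ell_t(x)$.*

*Proof.* Let $\lambda=\max_t\ell_t(x)$. Since $F_{1/\eta}=\emptyset$, we have $\lambda\ge\langle z,x\rangle$. Define
$$w_t(s)=\begin{cases}1&(s\ge t),\\ 1-(1-s)/\bar m&(1-ht\le s<t),\\ 0&(s<1-ht).\end{cases}$$
By the definition of $\lambda$, we have $d(t)\le\lambda-\langle z,x\rangle+\sum_{i\in F_t}z(i)x(i)$. Since $z\ge0$ and $m\le\bar m$, it follows that
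$$\frac1m\sum_jb_j(t)\le\frac{\lambda-\langle z,x\rangle}{m}+\sum_iz(i)\,w_t(x(i)).\tag{1}$$

On $[1/\eta,1/\alpha]$, the function $G(s)=\bar m(1-\alpha s)/(1-s)$ decreases continuously from $1$ to $0$. Choose $t$ at random with $\Pr(t\ge s)=G(s)$. We claim that $\mathbf E[w_t(s)]\le\alpha s$ for all $s\in[0,1]$.

This is clear for $s\ge1/\alpha$. For $1/\eta\le s<1/\alpha$, the expectation is $1-G(s)(1-s)/\bar m=\alpha s$.

For $s<1/\eta$, put $s'=(1-s)/h>1/\eta$. If $s'\ge1/\alpha$, the expectation is zero. Otherwise it is $G(s')(1-hs'/\bar m)$. Using $h+\alpha\bar m=\eta\bar m$, we obtain
$$\begin{aligned}
(1-s')\bigl(\alpha s-\mathbf E[w_t(s)]\bigr)&=\alpha(1-hs')(1-s')-(1-\alpha s')(\bar m-hs')\\
&=(\bar m-\alpha)(\eta s'-1).
\end{aligned}$$
This is nonnegative because $\bar m-\alpha=(\bar m-1)(\bar m-h)/\bar m$. The claim follows.

The expectation of the right side of (1) is thus at most $(\lambda-\langle z,x\rangle)/m+\alpha\langle z,x\rangle\le\alpha\lambda$. □

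### 3.2 A cutting plane protocol

We combine the two lemmas by the round-or-cut principle (see [4]). The parties maintain a public family $\mathcal R$ of covers that have not yet been accounted for.

**Protocol for monotone shared costs**

**Step 0:** Let $\mathcal R$ be the family of all covers.

**Step 1:** While $\mathcal R\neq\emptyset$, do the following.

- **(1-1)** Choose a centerpoint $x$ of $\{\chi_R\mid R\in\mathcal R\}$ and an ordering by nonincreasing $x$, using a rule fixed in advance.
- **(1-2)** Each party $j$ announces $z_j$, and announces $d_j(t)$ for each distinct pair $(T_t,F_t)$.
- **(1-3)** Take $t$ maximizing $\ell_t(x)$. Delete from $\mathcal R$ every $R$ with $\ell_t(\chi_R)\ge\ell_t(x)$.

**Step 2:** Find the smallest $b_j(t)$ over all iterations. Party $j$ announces the corresponding cover $Z_j(t)$.

**Theorem 4.** *For monotone summands and $m,\eta\ge2$, the protocol uses $O(mn^3\log B)$ bits and returns a cover of cost at most $\alpha(\eta,m)\,\mathrm{OPT}$.*

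*Proof.* Each $x$ is a convex combination of characteristic vectors of covers, so §3.1 applies. Each iteration deletes at least a $1/(n+1)$ fraction of $\mathcal R$, so there are $O(n^2)$ iterations. As $t$ increases, $T_t$ shrinks and $F_t$ grows. Hence there are $O(n)$ distinct pairs, and an iteration uses $O(mn\log B)$ bits.

Consider the iteration that deletes an optimal cover $R$. By Lemma 2, that iteration has $\max_t\ell_t(x)\le\rho(R)=\mathrm{OPT}$. By Lemma 3, one of its values $b_j(t)$ is at most $\alpha\,\mathrm{OPT}$. Lemma 2 now bounds the cost of the output. □

## 4. Submodular Functions with Many Planted Sets

We want a submodular function that is small on exponentially many prescribed sets. Submodularity then forces some unions and intersections of these sets to be cheap as well. Allowing all such combinations would make too many sets cheap, while the combinations of at most $L$ sets are not closed under union and intersection. We resolve this by pricing combinations so that an optimal one never involves more than a constant number of sets.

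Let $\mu_s$ be the product measure on $\{0,1\}^J$ in which each coordinate equals $1$ with probability $s$. An *up-set* is a subset of the cube that is closed upward in the coordinatewise order. We write $\mathrm{KL}$ for relative entropy, with natural logarithms.

### 4.1 An entropy inequality

For a channel $W$ between finite sets and a positive input distribution $\pi$, put
$$\kappa(\pi,W)=\sup_{\nu\ne\pi}\frac{\mathrm{KL}(\nu W\,\|\,\pi W)}{\mathrm{KL}(\nu\,\|\,\pi)}.$$
The following facts belong to the theory of Ahlswede and Gács [1]. We include their proofs.

**Lemma 5.** *Let $0<\theta<1$, and write $\kappa=\kappa(\pi,W)$.*

*(i) Every distribution $\nu$ on $d$-tuples of inputs satisfies $\mathrm{KL}(\nu W^{\otimes d}\|(\pi W)^{\otimes d})\le\kappa\,\mathrm{KL}(\nu\|\pi^{\otimes d})$.*

*(ii) If $W$ has two inputs and outputs a bit that equals $1$ with respective probabilities $0$ and $\theta$, then $\kappa<\theta$.*

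*(iii) If $W$ has three inputs and outputs a bit that equals $1$ with respective probabilities $0$, $\theta$, and $1$, then $\kappa<1$.*

*Proof.* (i) Expand the left side by the chain rule. By convexity, conditioning on the earlier inputs instead of the earlier outputs can only increase each term. Bound each resulting term using the definition of $\kappa$, and apply the chain rule to the inputs.

(ii) Let $\beta$ be the probability of the second input under $\pi$. Put $\phi(a)=\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(\beta))$ and $\psi(a)=\mathrm{KL}(\mathrm{Ber}(\theta a)\|\mathrm{Ber}(\theta\beta))$. Both functions and their first derivatives vanish at $\beta$. On $(0,1)$ we have
$$\psi''(a)/\phi''(a)=\theta(1-a)/(1-\theta a)<\theta.$$
Hence $\psi/\phi$ extends to a continuous function on $[0,1]$ that is everywhere less than $\theta$.

(iii) Equality in the data processing inequality requires $\nu/\pi$ to agree on any two inputs that have a common possible output. Here this forces $\nu=\pi$. Thus the ratio defining $\kappa$ is continuous and less than $1$ away from $\pi$. As $\nu\to\pi$, a second-order expansion and the Cauchy–Schwarz inequality bound its upper limit by
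$$\mathrm{Var}(\mathbf E[\text{output}\mid\text{input}])/\mathrm{Var}(\text{output})<1.$$
Compactness gives $\kappa<1$. □

The next lemma says that if the mass of a small set at bias $p$ can be moved upward within the set to bias $q$, then the set is much larger at intermediate biases. The idea of using convexity of entropy along a coupling of minimum relative entropy comes from entropic interpolation [13].

**Lemma 6.** *For $0<p<s<q<1$, there is $\gamma=\gamma(p,s,q)\in(0,1)$ such that the following holds in every dimension. Let $D$ be a nonempty difference of two up-sets, and suppose that $\mu_p(V\cap D)\le3\mu_q(V\cap D)$ for every up-set $V$. Then $\mu_s(D)\ge(\mu_p(D)/3)^\gamma$.*

*Proof.* Give each coordinate an independent uniform label in $[0,1]$. Let $v_1\le v_2\le v_3$ be the indicator vectors of the labels at most $p$, $s$, and $q$, respectively, and let $Q$ be their joint law. Then $Q$ is positive on all chains $v_1\le v_2\le v_3$. Under $Q$, the vectors $v_1$ and $v_3$ are independent given $v_2$.

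Put $\delta=\mu_p(D)$ and $\Lambda=\ln(3/\delta)$. If $V$ is the up-set generated by $S\subseteq D$, then $\mu_p(S)\le3\mu_q(V\cap D)$. By the max-flow min-cut theorem, there is therefore a random pair $v_1\le v_3$ of points of $D$ such that $v_1$ has law $\mu_p(\cdot\mid D)$ and the law of $v_3$ is pointwise at most $3\mu_q/\delta$.

Among all laws $P$ on chains with these two marginals for $v_1$ and $v_3$, choose one that minimizes $K=\mathrm{KL}(P\|Q)$. Subscripts on $K$ will denote relative entropies of the corresponding marginals. Since $D$ is a difference of up-sets and $v_1,v_3\in D$, we have $v_2\in D$ under $P$. Therefore
$$K_1,K_3\le\Lambda,\qquad K_2\ge\ln(1/\mu_s(D)).\tag{2}$$

Minimality has two consequences. First, $P(v_2\mid v_1,v_3)=Q(v_2\mid v_1,v_3)$, since otherwise replacing the former by the latter would decrease $K$. Thus $K=K_{13}$. Second, the Markov property of $Q$ gives
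$$K=K_{12}+K_{23}-K_2+I_P(v_1;v_3\mid v_2).$$
The law $P(v_2)P(v_1\mid v_2)P(v_3\mid v_2)$ is feasible. It has the same first three terms, and its mutual information term is zero. Hence
$$K=K_{12}+K_{23}-K_2.\tag{3}$$

Let $\theta=(s-p)/(q-p)$. Under both $P$ and $Q$, the vector $v_2-v_1$ is obtained from $v_3-v_1$ by retaining each $1$ independently with probability $\theta$. Under $Q$ and given $v_1$, the coordinates of $v_3$ outside the support of $v_1$ are independent bits of mean $(q-p)/(1-p)$. Applying Lemma 5(i) and (ii) conditionally on $v_1$ gives
$$K_{12}-K_1\le\kappa_1(K-K_1),\qquad\kappa_1<\theta.$$
Likewise, $v_3-v_2$ retains each $1$ of $v_3-v_1$ with probability $1-\theta$. Under $Q$ and given $v_3$, the coordinates of $v_3-v_1$ in the support of $v_3$ are independent bits of mean $(q-p)/q$. Thus
$$K_{23}-K_3\le\kappa_2(K-K_3),\qquad\kappa_2<1-\theta.$$
Finally, Lemma 5(i) and (iii), applied to the channel $(v_1,v_3)\mapsto v_2$, give $K_2\le\kappa_3K$ with $0<\kappa_3<1$. All three constants depend only on $p,s,q$.

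Put $\kappa_0=1-\kappa_1-\kappa_2>0$. By (2) and (3),
$$(1+\kappa_0/\kappa_3)K_2\le K_2+\kappa_0K\le(1-\kappa_1)K_1+(1-\kappa_2)K_3\le(1+\kappa_0)\Lambda.$$
The assertion follows from (2) with $\gamma=(1+\kappa_0)/(1+\kappa_0/\kappa_3)$. □

### 4.2 An exact junta theorem

Fix a *bias* $p>0$ and a *shift* $\tau>0$ with $p+2\tau<1$. Put $r=p+\tau$ and $q=p+2\tau$, and define the signed measure
$$g=3\mu_q-\mu_r-\mu_p.$$
For an up-set $Y$, the value $\mu_s(Y)$ is nondecreasing in $s$, so $g(Y)\ge\mu_p(Y)\ge0$. The whole cube has $g=1$, and the set $\{\omega\mid\omega(a)=1\}$ has $g=p+5\tau$.

Dinur and Safra [6] combined a shift of the bias with Friedgut's theorem [9] to approximate an up-set by a junta, that is, a set depending on boundedly many coordinates. We borrow the shift. Approximation, however, would only give approximate submodularity, so we need the following exact statement.

**Theorem 7.** *For every $M>0$, there is a positive integer $L(p,\tau,M)$ with the following property. Let $J$ be finite, and let $\nu$ be a measure on $\{0,1\}^J$ with $0\le\nu\le M\mu_p$. Then every minimizer of*
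$$\Phi(Y)=g(Y)+\nu(\{0,1\}^J\setminus Y)$$
*over the up-sets depends on at most $L(p,\tau,M)$ coordinates.*

*Proof.* Let $Y$ be a minimizer, and let $a$ be a coordinate on which it depends. For $b\in\{0,1\}$, let $Y^b$ be the set of points that belong to $Y$ after coordinate $a$ is set to $b$. These are up-sets with $Y^0\subseteq Y\subseteq Y^1$. Put
$$I_s(a)=\mu_s(Y^1\setminus Y^0),\qquad D=Y^1\setminus Y,\qquad\delta=\mu_p(D)=(1-p)I_p(a)>0.$$

For any up-set $V$, the set $Y\cup(V\cap D)=Y\cup(V\cap Y^1)$ is an up-set containing $Y$. Passing to it does not increase the second term of $\Phi$, so $g(V\cap D)\ge0$. In particular, $\mu_p(V\cap D)\le3\mu_q(V\cap D)$. Lemma 6 yields
$$I_s(a)\ge\mu_s(D)\ge(\delta/3)^{\gamma(p,s,q)}\qquad(p<s<q).\tag{4}$$

For every $s$ we have $q\mu_s(Y^1)+(1-q)\mu_s(Y^0)-\mu_s(Y)=(q-s)I_s(a)$. We also have $\nu(Y\setminus Y^0)\le MI_p(a)$. Hence
$$0\le q\Phi(Y^1)+(1-q)\Phi(Y^0)-\Phi(Y)\le-\tau I_r(a)+(1-q)MI_p(a).$$
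Thus $\tau I_r(a)\le M\delta$. With $\gamma=\gamma(p,r,q)$, inequality (4) gives $\tau\delta^\gamma/3\le M\delta$, and so
$$\delta\ge\delta_0:=\bigl(\tau/(3M)\bigr)^{1/(1-\gamma)}.$$
Using (4) again, we obtain $I_s(a)\ge\delta_0/3$ for all $s\in(p,q)$.

The Margulis–Russo formula [16] states that $\frac{d}{ds}\mu_s(Y)=\sum_aI_s(a)$. Its integral over $(p,q)$ is at most $1$. Therefore $Y$ depends on at most $3/(2\tau\delta_0)$ coordinates. □

### 4.3 The construction

Fix $p,\tau,M$, and put $L=L(p,\tau,2M)$. Let each element $i$ of a finite set $N'$ have a *pattern* $\omega_i\in\{0,1\}^A$. For $X\subseteq N'$ and $Y\subseteq\{0,1\}^A$, write
$$\xi(X)=|X|/|N'|,\qquad[Y]=\{i\in N'\mid\omega_i\in Y\}.$$
Assume that
$$\xi([Y])\le2\mu_p(Y)\quad\text{for every set $Y$ depending on at most $2L$ coordinates.}\tag{5}$$
For $C\subseteq A$, define
$$f_C(X)=\min_Y\bigl\{g(Y)+M\,\xi(X\setminus[Y])\bigr\},\tag{6}$$
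where $Y$ ranges over the up-sets that depend on at most $L$ coordinates, all belonging to $C$. We call a minimizer a *witness* for $f_C(X)$.

**Theorem 8.** *Under (5), the function $f_C$ is monotone and submodular, with $f_C(\emptyset)=0$ and $0\le f_C\le1$. For $a\in C$, we have $f_C(\{i\mid\omega_i(a)=1\})\le p+5\tau$. Every witness $Y$ for $f_C(X)$ satisfies*
$$\mu_p(Y)\le g(Y)\le f_C(X),\qquad\xi(X\setminus[Y])\le1/M.\tag{7}$$

*Proof.* Monotonicity is immediate. The stated bounds follow from $g(Y)\ge\mu_p(Y)$ and from taking $Y$ in (6) to be the empty set, the whole cube, or $\{\omega\mid\omega(a)=1\}$.

For submodularity, let $Y_1,Y_2$ be witnesses for $f_C(X_1),f_C(X_2)$. Both depend only on some $J\subseteq C$ with $|J|\le2L$. For any $X\subseteq N'$, place mass $M/|N'|$ at $\omega_i|_J$ for each $i\in X$. By (5), the resulting measure is at most $2M\mu_p$. By Theorem 7, the minimum of the expression in (6) over *all* up-sets depending only on $J$ is attained by an up-set that depends on at most $L$ coordinates. Consequently, every up-set depending only on $J$ gives an upper bound on $f_C(X)$.

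Use $Y_1\cup Y_2$ to bound $f_C(X_1\cup X_2)$, and $Y_1\cap Y_2$ to bound $f_C(X_1\cap X_2)$. The function $g$ is modular, and an elementwise check shows that
$$|(X_1\cup X_2)\setminus[Y_1\cup Y_2]|+|(X_1\cap X_2)\setminus[Y_1\cap Y_2]|\le|X_1\setminus[Y_1]|+|X_2\setminus[Y_2]|.$$
The two bounds therefore sum to at most $f_C(X_1)+f_C(X_2)$. □

## 5. Lower Bounds on Communication

We now show that the factors obtained in Sections 2 and 3 are optimal.

**Theorem 9.** *Fix $m,\eta\ge2$ and $\varepsilon>0$. A randomized protocol for shared cost set cover needs $2^{\Omega(n)}$ bits to achieve either*

*(i) the factor $\alpha(\eta,m)-\varepsilon$ for monotone summands, or*

*(ii) the factor $\eta-\varepsilon$ for general nonnegative submodular summands.*

*This holds even if the sets $N_u$ are pairwise disjoint and $B=O(n)$. The implied constants depend on $m,\eta,\varepsilon$.*

As in Nisan's lower bounds for packing and covering [14], we index an exponentially large random family of solutions by the ground set of a disjointness instance.

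### Random covers

Let $U=\{1,\dots,k\}$, $N=U\times\{1,\dots,\eta\}$, and $N_u=\{u\}\times\{1,\dots,\eta\}$. We call the second component of an element its *color*. Fix a positive distribution $\pi$ on the colors, and let $\sigma\in\{1,\dots,\eta\}^A$ have independent coordinates of law $\pi$. Write $\sigma^c$ for the indicator vector of $\{a\mid\sigma(a)=c\}$. Its law is $\mu_{\pi(c)}$.

**Lemma 10.** *Fix $\pi$, a positive integer $d$, and $0<\zeta\le1/2$. For all large $k$, there are a set $A$ of size $2^{\Omega(k)}$ and vectors $\sigma_1,\dots,\sigma_k\in\{1,\dots,\eta\}^A$ such that every event $E$ depending on at most $d$ coordinates satisfies*
$$(1-\zeta)\Pr(\sigma\in E)\le\frac{|\{u\mid\sigma_u\in E\}|}{k}\le(1+\zeta)\Pr(\sigma\in E).\tag{8}$$

*Proof.* Take independent copies of $\sigma$. It suffices to treat the at most $(\eta|A|)^d$ events that fix exactly $d$ coordinates. By the Chernoff bound, each violates (8) with probability at most $2\exp(-\zeta^2(\min_c\pi(c))^dk/3)$. The union bound applies if $\ln|A|$ is a sufficiently small constant multiple of $k$. □

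Give the element $(u,c)$ the pattern $\sigma_u^c$. For each $a\in A$, the elements whose pattern has a $1$ in coordinate $a$ form the cover
$$R_a=\{(u,\sigma_u(a))\mid u\in U\}.$$
Let $N'$ consist of all elements of certain colors, each having probability $p$ under $\pi$. Averaging (8) over these colors gives
$$(1-\zeta)\mu_p(Y)\le\xi([Y])\le(1+\zeta)\mu_p(Y)\tag{9}$$
whenever $Y$ depends on at most $d$ coordinates. Hence (5) holds if $d\ge2L$.

In each construction below, $\tau$ is the reciprocal of a large integer and $\zeta=\tau^2$. We then choose an integer $M$, which determines $L$. If two biases occur, $L$ denotes the larger of the two resulting values. We put $d=mL$ and finally let $k$ grow.

### Comparison of the two cases

Given $C_1,\dots,C_m\subseteq A$, we compare the *intersecting case*, in which the sets have a common element, with the *disjoint case*, in which they are pairwise disjoint.

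**Lemma 11.** *There are monotone submodular costs $\rho_j$, each depending only on $C_j$, such that $\mathrm{OPT}\le m(1/\eta+5\tau)$ in the intersecting case and $\mathrm{OPT}\ge m-(\eta-1)/\eta-m\tau$ in the disjoint case.*

*Proof.* Let $\pi$ be uniform, and take $M>2m\eta(2^\eta/\tau)^m$. Put $\rho_j=f_{C_j}$ on $N'=N$, with bias $p=1/\eta$ and shift $\tau$. For a common element $a$, the cover $R_a$ gives the first bound.

In the disjoint case, let $X$ be a cover, and let $Y_j$ be a witness for $f_{C_j}(X)$. Consider the random sets of colors $H_j=\{c\mid\sigma^c\notin Y_j\}$. They are independent, because the $Y_j$ depend on disjoint sets of coordinates. The law of each $H_j$ is invariant under permutations of the colors. By (7), the set $\bigcap_j[Y_j]$ meets all but at most $m\eta k/M$ of the sets $N_u$. Thus (8) gives
$$\Pr\Bigl(\bigcup_jH_j=\{1,\dots,\eta\}\Bigr)\le\frac{2m\eta}{M}<(\tau2^{-\eta})^m.\tag{10}$$

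Let $n_j$ be the largest integer with $\Pr(|H_j|\ge n_j)\ge\tau$. By symmetry, $H_j$ contains any prescribed set of at most $n_j$ colors with probability at least $\tau2^{-\eta}$. If $\sum_jn_j\ge\eta$, we can partition the colors into such sets, and independence contradicts (10). Hence $\sum_jn_j\le\eta-1$.

Since $\eta(1-\mu_p(Y_j))=\mathbf E|H_j|\le n_j+\tau\eta$, we conclude that
$$\rho(X)\ge\sum_j\mu_p(Y_j)\ge m-\frac{\eta-1}{\eta}-m\tau.\qquad\square$$

The next two constructions involve only $C_1$ and $C_2$, and all other parties have cost zero. The first uses a bias slightly below $1/(\eta-1)$, an idea familiar from hardness proofs for hypergraph vertex cover [5].

**Lemma 12.** *Let $\eta\ge3$. There are monotone submodular costs $\rho_1,\rho_2$, depending only on $C_1,C_2$ respectively, such that $\mathrm{OPT}\le1/(\eta-1)+17\tau$ if $C_1\cap C_2\ne\emptyset$, and $\mathrm{OPT}>1-\tau$ otherwise.*

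*Proof.* Put $h=\eta-1$, $p=(1-\tau)/h$, and $\pi=(p,\dots,p,\tau)$. Set
$$M_0=2h/\tau,\qquad L_0=L(p,\tau,M_0),$$
and take $M>8\eta\tau^{-L_0}$. Let $\rho_1$ be $f_{C_1}$ on the elements of the first $h$ colors, with bias $p$ and shift $\tau$. Let $\rho_2$ be $2f_{C_2}$ on the elements of color $\eta$, with bias $\tau$ and shift $\tau$. Each function ignores the remaining elements. A common element $a$ gives $\rho(R_a)\le(p+5\tau)+12\tau$.

Suppose that $C_1\cap C_2=\emptyset$ and that some cover $X$ has $\rho(X)\le1-\tau$. Its two witnesses satisfy $g(Y_1)\le1-\tau$ and $\mu_\tau(Y_2)\le1/2$, where $g$ refers to the bias $p$. Let $E$ be the event that $\sigma^c\notin Y_1$ for all $c\le h$.

By (7), at most $\eta k/M$ indices $u$ satisfy both $\sigma_u\in E$ and $\sigma_u^\eta\notin Y_2$. For the random vector $\sigma$, these two conditions are independent. Hence (8) gives
$$\Pr(E)\le4\eta/M<\tau^{L_0}/2.\tag{11}$$

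Now apply Theorem 7 to the restriction of $M_0\mu_p$ to $Y_1$. We obtain an up-set $Y'$, depending on a set $J$ of at most $L_0$ coordinates, with
$$g(Y')+M_0\,\mu_p(Y_1\setminus Y')\le g(Y_1)\le1-\tau.$$
Thus $\mu_p(Y')\le1-\tau$ and $\mu_p(Y_1\setminus Y')\le1/M_0$.

Put $\beta=\mu_p(Y_1\mid\omega|_J=0)$. Since $Y_1$ is an up-set, its conditional measure given any value of $\omega|_J$ is at least $\beta$. It follows that $\tau\beta\le\mu_p(Y_1\setminus Y')$, and so $\beta\le1/(2h)$.

With probability at least $\tau^{L_0}$, we have $\sigma(a)=\eta$ for all $a\in J$. Given this event, each $\sigma^c$ with $c\le h$ lies in $Y_1$ with probability $\beta$. The union bound gives $\Pr(E)\ge\tau^{L_0}/2$, contradicting (11). □

Without monotonicity, each party can insist that the cover be close to its own witness. The two witnesses are independent, which forces the cover to contain almost everything.

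**Lemma 13.** *There are nonnegative submodular costs $\rho_1,\rho_2$, depending only on $C_1,C_2$ respectively, such that $\mathrm{OPT}\le2(1/\eta+6\tau)$ if $C_1\cap C_2\neq\emptyset$, and $\mathrm{OPT}\ge2(1-11\eta\tau)$ otherwise.*

*Proof.* Let $\pi$ be uniform. Define $f_C$ on $N'=N$ with bias $p=1/\eta$, shift $\tau^2$, and $M=1/\tau$. Put
$$e_C(X)=f_C(X)-(1-\zeta)\xi(X),\qquad\rho_j(X)=\xi(X)+e_{C_j}(X)/\tau.$$
These functions are submodular. They are also nonnegative, since for a witness $Y$, inequality (9) gives
$$f_C(X)\ge\mu_p(Y)+\xi(X\setminus[Y])\ge(1-\zeta)\xi([Y])+\xi(X\setminus[Y])\ge(1-\zeta)\xi(X).$$
For a common element $a$, we have $\xi(R_a)=1/\eta$ and $e_{C_j}(R_a)\le6\tau^2$. This proves the first bound.

Suppose that $C_1\cap C_2=\emptyset$. It suffices to consider a cover $X$ with $\rho(X)\le2$. Write $s=\xi(X)$, so that $s\ge1/\eta$. We have $e_{C_j}(X)\le2\tau$. By (7), the witnesses satisfy $\mu_p(Y_j)\le s+2\tau$ and $\xi(X\setminus[Y_j])\le\tau$. Independence and (9) imply
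$$s-2\tau\le\xi([Y_1\cap Y_2])\le(1+\zeta)\mu_p(Y_1)\mu_p(Y_2)\le(s+2\tau)^2+\tau^2.$$
Thus $s(1-s)\le11\tau$, and so $\rho(X)\ge2s\ge2(1-11\eta\tau)$. □

### Proof of the lower bounds

PROOF OF THEOREM 9: As $\tau\to0$, the ratios between the two bounds in Lemmas 11, 12, and 13 tend to $\eta-(\eta-1)/m$, $\eta-1$, and $\eta$, respectively. The larger of the first two is $\alpha(\eta,m)$, and for $\eta=2$ it is the first. Choose the appropriate lemma, and fix $\tau$ so that its ratio exceeds the approximation factor of the given protocol.

All parameters other than $k$ and $A$ are now constants, and the biases are rational. Each $g(Y)$ in (6) involves at most $L$ coordinates. Hence the costs are bounded by a constant and have a common denominator of size $O(k)$. After multiplying by it, we have $B=O(n)$.

Given a disjointness instance, the parties form their costs, run the protocol, and announce their costs for its output. The total cost distinguishes the two cases with probability at least $2/3$. For Lemmas 12 and 13, the first party simulates the parties of cost zero. By Theorem 1, the protocol uses $\Omega(|A|)-O(\log n)=2^{\Omega(n)}$ bits. □

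### Consequences

**Corollary 14.** *Fix $m\ge2$. With polynomial communication, the optimal constant factor for shared cost vertex cover is $2-1/m$ for monotone summands and $2$ for general nonnegative summands. For shared cost edge cover in graphs of fixed maximum degree $\Delta\ge2$, the corresponding factors are $\alpha(\Delta,m)$ and $\Delta$.*

*Proof.* The upper bounds follow from Theorem 4 and Section 2. For $\eta=2$, the instances of Theorem 9 are vertex cover instances on a perfect matching.

For edge cover, take $\eta=\Delta$ and represent each $N_u$ by the edges of a separate star. Attach a new pendant edge to every leaf, and let all costs ignore the new edges. The edge covers of this forest are exactly the covers of the original instance together with all the new edges. □

The construction also gives the gap announced in the comparison with [2].

**Corollary 15.** *Fix $\eta\ge2$ and $\varepsilon>0$. For large $k$, the system of $k$ disjoint sets $N_u$ of size $\eta$ has covers $R_a$ $(a\in A)$, with $|A|=2^{\Omega(n)}$, such that the following holds. For every $C\subseteq A$, some monotone submodular function $f_C$ satisfies*
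$$f_C(R_a)\le1/\eta+\varepsilon\quad(a\in C),\qquad f_C(R_a)=1\quad(a\notin C).$$
*Consequently, any encoding of monotone submodular functions that determines the cost of every cover of this system within a fixed factor below $\eta$ needs $2^{\Omega(n)}$ bits.*

*Proof.* Take $\pi$ uniform, $p=1/\eta$, a small shift $\tau\le\varepsilon/5$, and $M=2\eta$. Theorem 8 gives the bound for $a\in C$.

If $a\notin C$, no admissible $Y$ in (6) depends on $a$. Thus (9) gives $\xi(R_a\setminus[Y])\ge p(1-\mu_p(Y))/2$. The expression in (6) is therefore at least $\mu_p(Y)+(1-\mu_p(Y))=1$.

For sufficiently small $\varepsilon$, an encoding of the stated accuracy determines $C$, and there are $2^{|A|}$ choices of $C$. □

All our lower bounds keep $\eta$ fixed. They do not determine the best factor for shared cost edge cover as a function of the number of vertices when the degrees are unbounded.

## References

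1) R. Ahlswede and P. Gács: Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, **4** (1976).
2) M.-F. Balcan and N. J. A. Harvey: Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.*, **47** (2018). Section numbers refer to arXiv:1008.2159.
3) Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar: An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, **68** (2004).
4) R. D. Carr, L. Fleischer, V. J. Leung, and C. A. Phillips: Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA* (2000).
5) I. Dinur, V. Guruswami, S. Khot, and O. Regev: A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, **34** (2005).
6) I. Dinur and S. Safra: On the hardness of approximating minimum vertex cover. *Ann. of Math.*, **162** (2005).
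7) S. Dobzinski and J. Vondrák: Communication complexity of combinatorial auctions with submodular valuations. *Proceedings of SODA* (2013).
8) J. Edmonds: Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
9) E. Friedgut: Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, **18** (1998).
10) G. Goel, C. Karande, P. Tripathi, and L. Wang: Approximability of combinatorial problems with multi-agent submodular cost functions. *Proceedings of FOCS* (2009).
11) S. Iwata and K. Nagano: Submodular cost set cover problem. *IPSJ SIG Technical Report*, Vol. 2009-AL-126, No. 3 (2009).
12) C. Koufogiannakis and N. Young: Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Proceedings of ICALP* (2009).
13) C. Léonard: On the convexity of the entropy along entropic interpolations. *Measure Theory in Non-Smooth Spaces*, De Gruyter, 2017.
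14) N. Nisan: The communication complexity of approximate set packing and covering. *Proceedings of ICALP* (2002).
15) R. Rado: A theorem on general measure. *J. London Math. Soc.*, **21** (1946).
16) L. Russo: On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, **56** (1981).
17) R. Santiago and F. B. Shepherd: Multi-agent submodular optimization. arXiv:1803.03767 (2018).
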